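# Minimax rates of learning to rank under symmetric label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DCG and AUC are order-preserving: flipping relevance labels at random only rescales differences in expected risk. This suggests that noise costs a constant factor in the rate of learning. We show that it can change the rate.

Consider $n$ queries of $m$ documents, a class of $N$ scorers, and binary labels that are kept with a known probability $\gamma>1/2$. Put $a=(\log N)/n$ and $M=m(2\gamma-1)^2$. If some scorer ranks perfectly and $M\ge1$, the worst-case AUC loss is of order $a$ with clean labels. With noisy labels, it is of order $a+\sqrt a/M$ for the best learner and $a+\sqrt{a/M}$ for empirical risk minimization.

We find the corresponding rates for every rank discount when a perfect scorer exists. For AUC we find them at every value of the best achievable risk, and a cube-root regime appears. The upper and lower bounds match up to constants provided that $\gamma$ is bounded away from $1$, $N\ge(256m)^2$ and $a\le(2\gamma-1)^2$.

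## 1 Introduction

Relevance judgments contain errors, and rankers are usually trained on them without correction. Haddad [1] gave a justification for this practice. Under random label flips, the noisy DCG and AUC risks are increasing affine functions of the clean risks, so empirical risk minimization (ERM) remains consistent. That work also concludes that noisy ERM converges at the clean rate, up to a constant determined by the noise level.

In this work, we determine how far this conclusion extends. The answer depends on how good the best scorer is. Measure the AUC loss as the number of misordered pairs divided by $m^2$, and suppose that the best scorer has risk at most $L^*$. With the notation and conditions of the abstract, the minimax excess risk is of order

$$
\underbrace{a+\sqrt{L^*a}}_{\text{clean rate}}\;+\;\min\left\{\sqrt{\frac aM},\ \ \frac{\sqrt a}{M}+\Big(\frac{L^*a}{M}\Big)^{1/3}\right\}.
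$$

The worst-case rate of ERM is obtained by keeping only the first entry of the minimum. This has three consequences.

1. When $L^*$ is a constant, the noise does cost a constant factor. The factor $1/(2\gamma-1)$ of [1] is necessary for lists of bounded length, and it disappears once $m\ge(2\gamma-1)^{-2}$.
2. When $L^*=0$ and the list length is fixed, noise slows the minimax rate from $1/n$ to $1/\sqrt n$. This holds even for learners that know $\gamma$ and may output any ranker.
3. When $L^*=0$, ERM can be worse than the best learner by a factor of order $\sqrt M$. The best learner regains the clean rate when $M$ is of order $\sqrt{n/\log N}$. ERM needs $M$ of order $n/\log N$.

For $L^*=0$ we also prove matching bounds for every rank discount, assuming that some scorer places all relevant documents above all irrelevant ones. Our learner uses the values of $\gamma$ and $L^*$, and we make no claim about its running time.

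The slowdown arises because the number of relevant documents varies from query to query. A query on which two scorers are both perfect says nothing about which is better, yet its noisy labels add variance to the comparison. ERM collects this variance from the whole list. We show that it can be confined to about $(2\gamma-1)^{-2}$ documents without introducing any bias, and that this is optimal.

## 2 Related work

Menon et al. [2] proved the affine relation between clean and noisy AUC. Charoenphakdee et al. [3] extended it to symmetric pairwise losses. Haddad [1] treats DCG as well, and derives $n^{-1/2}$ bounds for noisy ERM from such relations. Our results are compatible with those bounds. What fails is the general equivalence of clean and noisy rates asserted in Section 4.4 of [1].

Classification behaves differently. If a perfect classifier exists in a VC class, random flips preserve the rate $1/n$ up to a logarithm; see Massart and Nédélec [4]. Van Rooyen and Williamson [5] give general upper and lower bounds for learning from corrupted labels.

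For ranking, Clémençon et al. [6] prove fast rates under a variance condition. Tewari and Chaudhuri [7] study how generalization bounds depend on list length. We know of no earlier result that determines the joint effect of list length and label noise on the minimax rate for DCG or AUC.

The usual correction for label noise is a loss that is unbiased for every clean label [8, 5]. Schultheis and Babbar [9] observe, for missing labels, that such corrections are essentially unique, which leaves no room to reduce their variance. We require exact unbiasedness only for label vectors that one of two given rankings sorts perfectly.

Several of our tools are borrowed:

- Simulating other binary-input channels from one flipped bit is a device of Kairouz et al. [10].
- Our normalization is in the spirit of Horvitz and Thompson [11].
- Selection by a min–max of estimated risk differences appears in Audibert and Catoni [12].
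- Lemma 4.3 is an offset symmetrization argument [13].
- The noise-free terms of our lower bound follow the classical construction [14].

## 3 Background and Notation

A query is a list of $m\ge2$ documents with features $X=(X_1,\dots,X_m)$ and labels $Y\in\{0,1\}^m$. The noisy labels $\tilde Y$ are obtained by flipping each label independently with probability $1-\gamma$, where $\gamma\in(1/2,1]$. A learner sees $n$ independent copies of $(X,\tilde Y)$. It may be randomized, and it may output any map from feature lists to rankings. Write

$$
\beta=2\gamma-1,\qquad k=\lceil\beta^{-2}\rceil,\qquad M=m\beta^2 .
$$

Our upper bounds allow any law of $(X,Y)$. Our lower bounds use only laws in which the documents are i.i.d. given the query, as in [1].

A ranking $\pi$ gives document $i$ the rank $\pi(i)$. For weights $b_1\ge\dots\ge b_m$, not all equal, its loss is

$$
r(\pi,y)=\sum_{j\le |y|}b_j-\sum_i b_{\pi(i)}y_i ,
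$$

where $|y|$ is the number of relevant documents. This is the gap between the ideal and the achieved DCG, for any discount and any cutoff.

Let $\operatorname{inv}(\pi,y)$ count the *inversions*, that is, the pairs in which an irrelevant document precedes a relevant one. The weights $b_j=(m-j)/m^2$ give $r=\operatorname{inv}/m^2$, which we call the AUC loss.

A scorer $f$ induces a ranking $\pi_f$ by sorting in decreasing order of score, with ties broken by index. Its risk is $L(f)=\mathbb E\,r(\pi_f,Y)$. The clean and noisy empirical risks are $L_n$ and $\tilde L_n$. *Noisy ERM* minimizes $\tilde L_n$ over a class $\mathcal F$. The *excess risk* of a learner $\hat f$ is $\mathbb E L(\hat f)-\inf_{\mathcal F}L$.

The shatter coefficient $\mathcal S(\mathcal F,n)$ is the largest number of distinct tuples of rankings that $\mathcal F$ induces on $n$ lists. It is at most $|\mathcal F|$. For linear scorers on $\mathbb R^d$, Sauer's lemma gives $\mathcal S(\mathcal F,2n)\le(nm^2+1)^d$. We make the usual measurability assumptions for infinite classes.

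The rates depend on the weights through the non-increasing sequence $w_j=b_j-b_{m+1-j}$ for $j\le m/2$, with $w_j=0$ for larger $j$. Set

$$
W=\sum_j w_j,\qquad V_s=\Big(\sum_{j\le s}w_j^2\Big)^{1/2}.
$$

Then $0\le r\le W$. For the AUC loss,

$$
W\asymp1,\qquad w_1\le\frac1m,\qquad V_m^2\le\frac1{2m},\qquad V_s\asymp\frac{\sqrt{\min(s,m)}}{m}.
$$

Subtract a median from $b$. The entries $j$ and $m+1-j$ then have absolute values summing to $w_j$, so any $s$ entries have Euclidean norm at most $V_s$. Hence, if $\delta_i=b_{\pi(i)}-b_{\pi'(i)}$ for two rankings $\pi,\pi'$, and $\bar b$ is the mean weight, then

$$
\sum_{i\in S}\delta_i^2\le4V_{|S|}^2\quad\text{for all }S\subseteq[m],\qquad \sum_j(b_j-\bar b)^2\le V_m^2. \tag{1}
$$

**Definition 3.1 (settings and rates).** In the *perfect setting*, the weights are arbitrary and some $f\in\mathcal F$ has $\operatorname{inv}(\pi_f,Y)=0$ almost surely. In the *AUC setting*, the loss is the AUC loss and $\inf_{\mathcal F}L\le L^*$ for a given $L^*\in[0,1]$. For $a>0$, define the following rates.

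| | perfect setting | AUC setting |
|---|---|---|
| $R_0$ | $Wa$ | $a+\sqrt{L^*a}$ |
| $R_{\rm opt}$ | $R_0+V_k\sqrt a/\beta$ | $R_0+\min\{\sqrt{a/M},\ \sqrt a/M+(L^*a/M)^{1/3}\}$ |
| $R_{\rm erm}$ | $R_0+V_m\sqrt a/\beta$ | $R_0+\sqrt{a/M}$ |

In the AUC setting we also write $u^*=((L^*)^2M/a)^{1/3}$. For $L^*>0$,

$$
L^*/u^*=\sqrt{au^*/M}=(L^*a/M)^{1/3}. \tag{2}
$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 4.1 and 4.2.

We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and use the following consequence of Bernstein's inequality [15, Theorem 2.8.1]. Consider at most $N$ sums, where $N\ge2$. Suppose that each has independent centered terms, and that its $q$th term has $\psi_1$ norm at most $\Sigma_q$. Then the expected maximum of their absolute values is at most

$$
C\Big(\sqrt{\textstyle\log N\,\sum_q\Sigma_q^2}+\log N\,\max_q\Sigma_q\Big). \tag{3}
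$$

## 4 Rates of convergence

We first construct an estimator of the difference between two losses and use it to prove the upper bounds. We then prove lower bounds, first for every learner and then for ERM.

### 4.1 Comparing two rankings

We need several independent views of each label, although only one is observed.

**Lemma 4.1.** Given the noisy version of $y\in\{0,1\}^m$, one can generate variables $Z_i^{(l)}$, for $i\in[m]$ and $l\in[4]$, that are independent given $y$, take the values $\frac12\pm\frac2\beta$, and have mean $y_i$. In particular,

$$
\operatorname{Var}Z_i^{(l)}\le4k,\qquad \mathbb E\,e^{\lambda(Z_i^{(l)}-y_i)}\le e^{2k\lambda^2}\quad(\lambda\in\mathbb R). \tag{4}
$$

*Proof.* Let $Q_v$ be the law of four independent bits, each equal to $v\in\{0,1\}$ with probability $(1+\beta/4)/2$. Since $4\operatorname{artanh}(\beta/4)\le\operatorname{artanh}\beta$, we have $(1-\gamma)Q_{1-v}\le\gamma Q_v$. Therefore

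$$
Q'_v=\big(\gamma Q_v-(1-\gamma)Q_{1-v}\big)/\beta
$$

is a probability distribution, and $\gamma Q'_v+(1-\gamma)Q'_{1-v}=Q_v$. For each $i$, draw four bits from $Q'_{\tilde y_i}$ and map $1$ and $0$ to $\frac12+\frac2\beta$ and $\frac12-\frac2\beta$. Both bounds in (4) follow from the range of these values, the second by Hoeffding's lemma. ∎

The next theorem is the main tool. When either ranking is perfect and $\kappa=k$, the estimator is exactly unbiased and its fluctuations are governed by $V_k$ instead of $V_m$.

**Theorem 4.2.** Fix rankings $\pi,\pi'$ and an integer $\kappa\ge k$. There is a randomized statistic $T$ of the noisy labels with the following property. For every $y\in\{0,1\}^m$, let

$$
\Delta=r(\pi',y)-r(\pi,y),\qquad I=\min\{\operatorname{inv}(\pi,y),\operatorname{inv}(\pi',y)\}.
$$

Then

$$
|\mathbb ET-\Delta|\le\frac{68\,w_1I}{\kappa},\qquad \|T-\mathbb ET\|_{\psi_1}\le C\big(\sqrt k\,V_\kappa+w_1\sqrt I\big).
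$$

*Proof.* We make a rough guess of $y$ and then correct it only where a test suggests that it may be wrong.

**Construction.** The candidate guesses are the indicator vectors of the top $jk$ documents of $\pi$ or of $\pi'$, for integers $0\le j\le m/k$. Let $\hat y$ be a candidate closest to $Z^{(1)}$ in Euclidean norm. Define

$$
e_i=\mathbb I(\hat y_i\ne y_i),\qquad \hat e_i^{(l)}=(1-2\hat y_i)(Z_i^{(l)}-\hat y_i)\quad(l=2,3,4).
$$

Given $\hat y$, the variables $\hat e_i^{(l)}$ are independent, take the values $\frac12\pm\frac2\beta$, and have mean $e_i$.

If $\pi$ is perfect and the guess is wrong at $i$, then it is wrong on all of

$$
S_i=\begin{cases}\{j:\hat y_j=0,\ \pi(j)\le\pi(i)\}&\text{if }\hat y_i=0,\\ \{j:\hat y_j=1,\ \pi(j)\ge\pi(i)\}&\text{if }\hat y_i=1.\end{cases}
$$

We test this implication. Let $\phi$ be $0$ on $(-\infty,\frac14]$, $1$ on $[\frac12,\infty)$, and linear in between. With $t=|S_i|$, set

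$$
G_i=1\quad\text{if }t\le\kappa,\qquad G_i=\frac1{\mu_t}\,\phi\Big(\frac1t\sum_{j\in S_i}\hat e_j^{(2)}\Big)\quad\text{if }t>\kappa .
$$

Here $\mu_t$ is the mean of the factor $\phi(\cdot)$ when $e_j=1$ for all $j\in S_i$. It depends only on $t$ and $\beta$. For $t>k$ the average has variance at most $4$, so Cantelli's inequality gives $\mu_t\ge1/17$. Thus $0\le G_i\le17$.

Define $G_i'$ in the same way from $\pi'$ and $\hat e^{(3)}$. With $\delta_i=b_{\pi(i)}-b_{\pi'(i)}$, put

$$
H_i=1-(1-G_i)(1-G_i'),\qquad T=\sum_i\delta_i\Big(\hat y_i+(1-2\hat y_i)H_i\,\hat e_i^{(4)}\Big).
$$

Since $\Delta=\sum_i\delta_iy_i$,

$$
T-\Delta=\sum_i\delta_i(1-2\hat y_i)(H_i-1)e_i+\sum_i\delta_i(1-2\hat y_i)H_i\big(\hat e_i^{(4)}-e_i\big). \tag{5}
$$

By symmetry, assume that $I=\operatorname{inv}(\pi,y)$.

**Bias.** Condition on $\hat y$. The second sum in (5) has mean zero.

Let $z_i$ be the number of $j\in S_i$ with $e_j=0$. Couple each such $\hat e^{(2)}_j$ below a variable with the same two values and mean $1$. As $\phi$ is non-decreasing and $4$-Lipschitz,

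$$
0\le1-\mathbb EG_i\le 68z_i/\kappa .
$$

The same coupling gives $0\le\mathbb EG_i'\le1$. Since $G_i$ and $G_i'$ are independent, $|\mathbb EH_i-1|\le68z_i/\kappa$.

If $e_i=1$, each $j$ counted by $z_i$ forms an inversion of $\pi$ with $i$. No inversion is counted twice, because $e_i=1$ and $e_j=0$. Hence $\sum_ie_iz_i\le I$. Together with $|\delta_i|\le w_1$, this proves the bias bound.

**Accuracy of the guess.** Let $s=\sum_ie_i$. If $h$ irrelevant documents lie among the top $|y|$ of $\pi$, then $h$ relevant ones lie below that cutoff, so $h^2\le I$. Some candidate $v^0$ therefore has Hamming distance $s_0\le2\sqrt I+k$ from $y$.

A candidate $v$ at distance $t\ge3s_0$ from $y$ can be chosen only if

$$
\langle Z^{(1)}-y,\ v-v^0\rangle\ge(t-s_0)/2\ge t/3 .
$$

The vector $v-v^0$ has at most $4t/3$ nonzero entries. By (4), this event has probability at most $e^{-t/(96k)}$.

Comparing sizes shows that at most $4(j+1)$ candidates lie at distance less than $(j+1)k$ from $y$. Thus, for $x\ge3$,

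$$
\mathbb P\big(s\ge6\sqrt I+kx\big)\le\sum_{j\ge\lfloor x\rfloor}4(j+1)e^{-j/96}\le Ce^{-cx}.
$$

**Number of corrections.** The tests run along four sequences of documents, one for each ranking and each value of $\hat y_i$. In each sequence, the $t$th test uses the first $t$ documents. For $t>\max(\kappa,8s)$, it is nonzero only if the centered partial sum $D_t=\sum(\hat e_j-e_j)$ over these documents exceeds $t/8$.

Let $\tau$ be the largest $t$ with $D_t>t/8$ in any of the four sequences, or $0$ if there is none. Given $\hat y$, the process $\exp(\lambda D_t-2k\lambda^2t)$ is a supermartingale. Its maximal inequality with $\lambda=1/(32k)$ gives $\mathbb P(\tau\ge kx)\le4e^{-x/512}$.

It follows that $\xi=\max\{1,(s-6\sqrt I)/k,\tau/k\}$ satisfies $\mathbb P(\xi\ge x)\le Ce^{-cx}$, and that

$$
s\le6\sqrt I+k\xi,\qquad \#\{i:H_i\ne0\}\le4\max(\kappa,8s,\tau)\le C(\sqrt I+\kappa\xi).
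$$

**Fluctuations.** Let $\Sigma=\sqrt kV_\kappa+w_1\sqrt I$. Split $\{i:e_i=1\}$ into $\lceil s/k\rceil$ blocks of size at most $k$. By (1) and Cauchy–Schwarz, the first sum in (5) has absolute value at most

$$
C\sqrt k\,V_k\,(\xi+\sqrt I/k)\le C\xi\Sigma,
$$

where we used $V_k\le\sqrt k\,w_1$.

Similarly, split $\{i:H_i\ne0\}$ into blocks of size at most $\kappa$. Since $\sqrt kV_\kappa/\kappa\le w_1$,

$$
k\sum_i\delta_i^2H_i^2\le CkV_\kappa^2(\xi+\sqrt I/\kappa)\le C\xi\Sigma^2 .
$$

Now apply (4) to the second sum in (5), conditionally on the first three views. For $|\lambda|\le c/\Sigma$,

$$
\mathbb E\,e^{\lambda(T-\Delta)}\le\mathbb E\exp\big(C\xi(|\lambda|\Sigma+\lambda^2\Sigma^2)\big)\le2 .
$$

So $\|T-\Delta\|_{\psi_1}\le C\Sigma$, and centering changes only the constant. ∎

### 4.2 Finite sample results

It suffices to find a scorer that almost minimizes the unobserved clean empirical risk.

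**Lemma 4.3.** Let $\mathcal S(\mathcal F,2n)\le N$, $a=(\log N)/n$ and $L_0=\inf_{\mathcal F}L$. Any learner with values in $\mathcal F$ satisfies

$$
\mathbb EL(\hat f)-L_0\le C\big(Wa+\sqrt{WL_0a}\big)+3\,\mathbb E\big[L_n(\hat f)-\min_{\mathcal F}L_n\big].
$$

*Proof.* Let $r_q$ and $r_q'$ be the losses of $f$ on the sample and on an independent copy of it. Let $\epsilon_q$ be independent random signs. For $\lambda\in(0,\frac12]$, symmetrization gives

$$
\mathbb E\sup_f\big[(1-\lambda)L(f)-(1+\lambda)L_n(f)\big]\le\frac1n\,\mathbb E\sup_f\sum_q\big[\epsilon_q(r'_q-r_q)-\lambda(r_q'+r_q)\big].
$$

Condition on both samples. Since $(r_q'-r_q)^2\le W(r_q'+r_q)$, each sum on the right has moment generating function at most $1$ at the point $2\lambda/W$. There are at most $N$ distinct sums, so the right side is at most $Wa/(2\lambda)$.

Using $\mathbb E\min L_n\le L_0$ and rearranging, the excess risk is at most

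$$
4\lambda L_0+Wa/\lambda+3\,\mathbb E[L_n(\hat f)-\min L_n].
$$

Optimize over $\lambda$. ∎

**Theorem 4.4.** Let $\mathcal S(\mathcal F,2n)\le N$ with $N\ge2$, and let $a=(\log N)/n$. In both settings:

1. ERM on clean labels has excess risk at most $CR_0$.
2. Noisy ERM has excess risk at most $CR_{\rm erm}$.
3. There is a learner with values in $\mathcal F$ whose excess risk from noisy labels is at most $CR_{\rm opt}$. It uses $\gamma$ and, in the AUC setting, $L^*$.

*Proof.* We may assume $a\le1$, since the loss is at most $W$. Part 1 follows directly from Lemma 4.3.

For the other parts, keep one representative of $\mathcal F$ for each tuple of rankings on the sample. Suppose that $\hat\Delta(g,f)=-\hat\Delta(f,g)$ estimates $L_n(g)-L_n(f)$, and choose

$$
\hat f\in\arg\min_g\max_f\hat\Delta(g,f).
$$

Condition on the clean sample. Let $f^\circ$ be a representative with the fewest clean inversions. In both settings it minimizes $L_n$. Put

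$$
\varepsilon=\max_g\big|\hat\Delta(g,f^\circ)-(L_n(g)-L_n(f^\circ))\big|.
$$

Then $\hat\Delta(\hat f,f^\circ)\le\max_f\hat\Delta(f^\circ,f)\le\varepsilon$, so $L_n(\hat f)-L_n(f^\circ)\le2\varepsilon$. By Lemma 4.3, it remains to bound $\mathbb E\varepsilon$. Only the comparisons with $f^\circ$ need to be accurate.

For part 2, noisy ERM is this rule with $\hat\Delta(g,f)=(\tilde L_n(g)-\tilde L_n(f))/\beta$. The estimate is unbiased because $\sum_i\delta_i=0$. Hoeffding's inequality and (1) give $\mathbb E\varepsilon\le CV_m\sqrt a/\beta$.

For part 3, apply Theorem 4.2 independently on each query and average. Do this once for each unordered pair of representatives, and extend by antisymmetry.

In the perfect setting, take $\kappa=k$. Every comparison with $f^\circ$ has $I=0$, so (3) gives

$$
\mathbb E\varepsilon\le C\sqrt k\,V_k\sqrt a\le CV_k\sqrt a/\beta .
$$

In the AUC setting, let $I_q\le m^2$ be the number of inversions of $f^\circ$ on query $q$. On that query, the bias is at most $68I_q/(m\kappa)$ and the $\psi_1$ norm is at most $C(\sqrt{k\kappa}+\sqrt{I_q})/m$. Also $\mathbb E\,\frac1n\sum_qI_q\le m^2L^*$. By (3) and Jensen's inequality,

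$$
\mathbb E\varepsilon\le C\Big(\frac{mL^*}\kappa+\frac{\sqrt{k\kappa a}}m+\sqrt{L^*a}+a\Big).
$$

Take $\kappa=\max(k,\lceil mu^*\rceil)$. By (2), the first two terms are at most $C(\sqrt a/M+(L^*a/M)^{1/3})$. Use noisy ERM instead whenever $\sqrt{a/M}$ is smaller. ∎

### 4.3 Lower bounds for every learner

In this section and the next, fix $\gamma_0<1$ and assume $\gamma\le\gamma_0$. Constants may depend on $\gamma_0$ and on nothing else. We treat two cases together.

- In the *finite case*, $N\ge(256m)^2$ and $a=(\log N)/n$. We construct a class of at most $N$ scorers, and we write $d=\lfloor\log_2N\rfloor$.
- In the *linear case*, $\mathcal F$ is the class of all linear scorers on $\mathbb R^d$, where $d\ge2$, and $a=d/n$.

In both cases we assume $a\le\beta^2$. Note that $a\le d/n\le a/\log2$.

We begin with an inequality about the weights. Let $\Phi(j)=\sum_{i\le j}(b_i-\bar b)$ and

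$$
\Psi(j)=\Phi(j)+\Phi(m-j)=\sum_{i\le\min(j,m-j)}w_i .
$$

Interpolated linearly, $\Psi$ is concave, vanishes at $0$ and $m$, and has $\Psi(m/2)=W$. For real $J\in[1,m-1]$ and $K\sim\operatorname{Bin}(m,J/m)$, concavity gives

$$
\Psi(K)\ge\Psi(J)\Big(1-\frac{(J-K)_+}J-\frac{(K-J)_+}{m-J}\Big).
$$

Each positive part has mean at most $\frac12\sqrt{\operatorname{Var}K}$, and $\operatorname{Var}K=J(m-J)/m\ge\frac12$. Therefore

$$
\mathbb E\Psi(K)\ge\Psi(J)\Big(1-\frac1{2\sqrt{\operatorname{Var}K}}\Big)\ge\frac{\Psi(J)}4 . \tag{6}
$$

A *profile* is a random function $\eta:[0,1]\to[0,1]$ whose mean $\bar\eta$ is non-increasing. It generates a query as follows. Draw $\eta$ once and keep it hidden. Give the documents independent uniform *positions* $x_i$, and make them relevant independently with probabilities $\eta(x_i)$.

The *gain* of a ranker is $\mathbb E\sum_i(b_{\pi(i)}-\bar b)Y_i$, and its risk is a constant minus its gain. By the rearrangement inequality, sorting by increasing position achieves the largest gain $\Gamma$. The reverse order achieves the smallest gain $-\Gamma^-$. Norms of profiles are taken in $L^2[0,1]$.

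**Lemma 4.5.** There is $c_0\in(0,\frac12]$ with the following property. Suppose that a profile satisfies

$$
m\|\eta\|^2\le k\ \text{ a.s.},\qquad M\|\bar\eta\|^2\le c_0^2a,\qquad \Gamma\ge\max\{\Gamma^-,\ V_m\|\bar\eta\|/8\}.
$$

Then, in both cases, there is a family of distributions generated by this profile, in each of which some scorer in $\mathcal F$ sorts by increasing position. Every learner has excess risk at least $\Gamma/4$ on some member of the family.

*Proof.* Compare one noisy query with a null query that has the same features and no relevant documents. Let $\eta'$ be an independent copy of $\eta$. Expanding the squared likelihood ratio gives the $\chi^2$ divergence

$$
\mathbb E\Big(1+\frac{\beta^2\langle\eta,\eta'\rangle}{\gamma(1-\gamma)}\Big)^m-1\le CM\|\bar\eta\|^2\le Cc_0^2a. \tag{7}
$$

The first inequality holds because $0\le M\langle\eta,\eta'\rangle\le k\beta^2\le2$. The KL divergence obeys the same bound.

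*Finite case.* Let the features be uniform on $[0,1]^N$, and let $f_\theta(x)=-x_\theta$ for $\theta\in[N]$. Under $\theta$, the position of a document is its $\theta$th coordinate.

For a fixed ranker, the gain under $\theta$ is

$$
g_\theta=\mathbb E\sum_i(b_{\pi(i)}-\bar b)\Big(\bar\eta(X_{i\theta})-\int\bar\eta\Big).
$$

The random vectors $(\bar\eta(X_{i\theta})-\int\bar\eta)_{i\le m}$ are centered and independent across $\theta$. Bessel's inequality and (1) give

$$
\sum_\theta g_\theta^2\le V_m^2\,m\|\bar\eta\|^2\le64m\Gamma^2 .
$$

So the set $\{\theta:g_\theta\ge\Gamma/2\}$ has at most $256m\le\sqrt N$ elements.

Draw $\theta$ uniformly. By Fano's inequality for lists and (7), it belongs to the set determined by the learner's output with probability at most

$$
\frac{Cc_0^2\log N+\log2}{\frac12\log N}.
$$

This is at most $\frac12$ for small $c_0$. Since $g_\theta\le\Gamma$ always holds, the average excess risk is at least $\Gamma/4$.

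*Linear case.* Choose $d'=\lfloor d/2\rfloor$ orthogonal planes and an independent uniform unit vector $\theta_t$ in each. A query picks a plane $t$ uniformly, and its documents are uniform on the unit circle of that plane. The position of a document is its angle to $\theta_t$, rescaled to $[0,1]$. The linear scorer with weight vector $\sum_t\theta_t$ sorts by increasing position.

The gain of a fixed ranker on plane $t$ lies in $[-\Gamma,\Gamma]$ and has mean zero over $\theta_t$. Replace the training queries of plane $t$ by null queries. The resulting sample does not depend on $\theta_t$. By (7), the KL divergence from the true sample law to this one is at most $Cc_0^2an/d'\le3Cc_0^2$.

For small $c_0$, the total variation distance is thus at most $\frac14$. The learner's average gain is then at most $\Gamma/2$ on every plane. ∎

**Theorem 4.6.** Under the assumptions of this section, in both cases and both settings, every learner from noisy labels has worst-case excess risk at least $cR_{\rm opt}$. Every learner from clean labels has worst-case excess risk at least $cR_0$.

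*Proof.* It suffices to prove a lower bound for each term of the rate. In the finite case, we then use the class built for the largest term.

**The term $V_k\sqrt a/\beta$.** Let $J\in\{0,\dots,k\}$ have

$$
\mathbb P(J\ge j)=p_j=\frac{c_0\sqrt a}{\beta}\cdot\frac{w_j}{V_k}\qquad(1\le j\le k).
$$

This is a valid law because $a\le\beta^2$ and $w$ is non-increasing. It has $J\le m/2$.

Take $\eta(x)=\mathbb I(x\le J/m)$, so that sorting by position makes no inversions. Then

$$
m\|\eta\|^2=J\le k,\qquad M\|\bar\eta\|^2=\beta^2\sum_jp_j^2=c_0^2a .
$$

With $K=|Y|$, we have $\Gamma=\mathbb E\Phi(K)$ and $\Gamma^-=\mathbb E\Phi(m-K)$.

We may assume $\Gamma\ge\Gamma^-$. Indeed, complementing the labels, reversing the rankings and replacing $b_j$ by $-b_{m+1-j}$ preserves the loss, the noise model and $w$. It replaces $\Phi(j)$ by $\Phi(m-j)$. Now (6) gives

$$
\Gamma\ge\tfrac12\mathbb E\Psi(K)\ge\tfrac18\mathbb E\Psi(J)=\tfrac18\sum_jp_jw_j=\frac{c_0V_k\sqrt a}{8\beta}.
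$$

The last quantity equals $\sqrt m\,V_k\|\bar\eta\|/8$, which is at least $V_m\|\bar\eta\|/8$. So Lemma 4.5 applies.

**The cube-root term.** For the AUC loss, the bound just proved is of order $\min(\sqrt{a/M},\sqrt a/M)$. By (2), this already matches the minimum in $R_{\rm opt}$ if $M<1$ or $u^*<1/M$.

Otherwise, take the deterministic profile

$$
\eta(x)=\epsilon\,\mathbb I(x\le u),\qquad u=\tfrac12\min(1,u^*),\qquad \epsilon=c_0\sqrt{\frac a{Mu}} .
$$

Here $u\ge1/(2M)\ge1/(2m)$, so $\epsilon\le1$. Also $M\|\eta\|^2=c_0^2a$, which gives the first two conditions of Lemma 4.5.

When the documents are sorted by position, an inversion requires two positions below $u$, the later of which is relevant. The best risk is therefore at most

$$
\epsilon u^2/2\le\sqrt{a/M}\,(u^*)^{3/2}=L^* .
$$

For the AUC weights, $b_{\pi(i)}-\bar b=\frac1{2m^2}\sum_{j\ne i}\operatorname{sgn}(\pi(j)-\pi(i))$. Hence

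$$
\Gamma=\Gamma^-=\frac{m-1}{2m}\,\epsilon u(1-u)\ge\frac{\epsilon u}8\ge\frac{V_m\|\eta\|}8 ,
$$

where the last step uses $V_m^2\le1/(2m)\le u$. Lemma 4.5 gives a lower bound of $c\sqrt{a\min(1,u^*)/M}$. By (2), this matches the minimum in $R_{\rm opt}$.

**The clean terms.** Give the learner the clean labels, from which it could simulate noisy ones. A query has each type $t\in[d]$ with probability $p$. With the remaining probability, it has zero features and no relevant documents.

In a query of type $t$, document $i$ has $t$th coordinate $v_i$, uniform on $[-1,1]$, and all other coordinates zero. Its label is $\mathbb I(\omega v_i>0)$, where the sign $\omega$ is drawn once per query. Under $\theta\in\{\pm1\}^d$, we have $\mathbb P(\omega=\theta_t)=(1+h)/2$. In the finite case, the class consists of the $2^d$ linear scorers $\theta$.

For any ranking, $r(\pi,y)+r(\pi,1-y)=\Psi(|y|)$. Let $\bar W=\mathbb E\Psi(\operatorname{Bin}(m,\frac12))$, which lies in $[W/4,W]$ by (6). On type $t$, a ranker therefore has expected losses $\alpha\bar W$ and $(1-\alpha)\bar W$ under the two signs, for some $\alpha\in[0,1]$. Its excess loss on that type is $h\alpha\bar W$ or $h(1-\alpha)\bar W$, according to $\theta_t$. The best risk is $dp\bar W(1-h)/2$.

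Suppose that changing one coordinate of $\theta$ changes the sample law by at most $\frac12$ in total variation. Averaging over $\theta$ then gives excess risk at least $dph\bar W/4$. We use this twice.

- Take $h=1$ and $p=1/(2n)$. A perfect scorer exists, and a given type is seen with probability at most $\frac12$. The bound is $cWa$.
- In the AUC setting with $L^*\ge a$, take $p=L^*/d$ and $h=\frac14\sqrt{d/(nL^*)}\le\frac12$. The best risk is at most $L^*$. The KL divergence between neighboring sample laws is at most $3nph^2=3/16$. The bound is $c\sqrt{L^*a}$.

If $L^*<a$, the first of these bounds already dominates $\sqrt{L^*a}$. ∎

*Remark.* Some of these distributions have many queries with no relevant documents. The finite-case AUC bounds do not rely on this. Pad each list with $m$ relevant and $m$ irrelevant documents, which every scorer places first and last respectively. A learner for the padded lists yields one for the original lists, and deleting documents creates no inversions. So the bounds persist up to a factor of $9$, although the documents are no longer i.i.d.

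Every padded query has prevalence in $[\frac13,\frac23]$. The pairwise 0-1 risk of [1], which conditions on the two labels being different, is then $L$ times a fixed number in $[4,4.5]$.

### 4.4 The rate of ERM

**Theorem 4.7.** Under the assumptions of Section 4.3, in both cases and both settings, noisy ERM has worst-case excess risk at least $cR_{\rm erm}$, however it chooses among minimizers.

*Proof.* By Theorem 4.6, it suffices to prove the bound $cV_m\sqrt a/\beta$ when a perfect scorer exists.

Use the features and the class from the last part of the previous proof, with the type uniform on $[d]$. With probability $p$, a query has labels $\mathbb I(v_i>0)$. Otherwise it has no relevant documents. The all-ones scorer is perfect. For a small constant $c_1$, choose $p$ so that

$$
\beta p\bar W=c_1V_m\sqrt{d/n}.
$$

Then $p\le1$, because $V_m\le W\le4\bar W$ and $a\le\beta^2$.

The empirical risk separates over the types. Fix a type and let $n_t$ be its number of queries. Since $n/d\ge\log2$, we have $1\le n_t\le4n/d$ with probability at least $\frac14$. Condition on such a value of $n_t$.

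The total noisy loss of the reversed order, minus that of the correct order, is

$$
\beta\sum_q\Psi(|Y_q|)+\sum_q\big\langle\delta_q,\ \tilde Y_q-\mathbb E[\tilde Y_q\mid Y_q]\big\rangle .
$$

The sums run over the queries of this type. The vector $\delta_q$ is the difference of the weights under the two orders, so $\|\delta_q\|^2=2V_m^2$.

The first term is nonnegative and has mean $n_t\beta p\bar W\le2c_1V_m\sqrt{n_t}$. With probability at least $\frac12$, it is at most $4c_1V_m\sqrt{n_t}$.

Given the clean sample, the second term is a sum of independent centered variables, with variance $2\gamma(1-\gamma)n_tV_m^2$. Its fourth moment is at most $C$ times its squared variance, because $\gamma\le\gamma_0$. By Hölder's inequality, its negative part has mean at least $cV_m\sqrt{n_t}$. By the Paley–Zygmund inequality, the term is below $-c_2V_m\sqrt{n_t}$ with probability at least $c_2$. Here $c_2>0$ depends only on $\gamma_0$.

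Take $c_1<c_2/4$. With probability at least $c_2/8$, the reversed order is then strictly better on the noisy sample, and ERM gives this coordinate a weight that is not positive. A negative weight adds $p\bar W/d$ to the risk, and a zero weight adds half as much. Summing over the types gives excess risk at least $cp\bar W\ge cV_m\sqrt a/\beta$. ∎

**Corollary 4.8.** Let $1/2<\gamma\le\gamma_0<1$, $N\ge(256m)^2$ and $a=(\log N)/n\le\beta^2$. In both settings, and in the worst case over classes of at most $N$ scorers:

- the minimax excess risk is of order $R_0$ with clean labels;
- the minimax excess risk is of order $R_{\rm opt}$ with noisy labels;
- the worst-case excess risk of noisy ERM is of order $R_{\rm erm}$.

The constants depend only on $\gamma_0$. For linear scorers on $\mathbb R^d$ with $2\le d\le n\beta^2$, the same statements hold with $a=d/n$, up to a factor $\log(nm)$.

*Proof.* Combine Theorems 4.4, 4.6 and 4.7 with the bounds on $\mathcal S$ from Section 3. ∎

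*Remark.* Fix $\gamma$ and consider the perfect setting with finite classes. For large $n$, ERM loses a factor of order $V_m/V_k$ against the best learner. This factor is of order $\sqrt m$ for AUC. It is at least of order $\sqrt m/\log^2m$ for DCG with the logarithmic discount and no cutoff. For DCG with a fixed cutoff the factor is bounded, so ERM is optimal, but the minimax rate still drops from $1/n$ to $1/\sqrt n$.

## 5 Conclusion

Order preservation controls the mean of a noisy comparison between two scorers, but the rate of learning also depends on its variance. When a perfect scorer exists and the list length is fixed, this variance forces a worst-case rate of $1/\sqrt n$ on every learner. On long lists, much of the variance that ERM incurs for AUC can be avoided. Under the conditions of Corollary 4.8, we determined the unavoidable part up to constants.

Several questions remain. Our learner uses $\gamma$ and $L^*$ and compares all pairs of scorers, and we do not know whether an adaptive or efficient method achieves the same rates. Our lower bounds do not track the dependence on $1-\gamma$ as the noise vanishes. For weights other than those of AUC, we have treated only the case of a perfect scorer.

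## References

[1] D. Haddad. Noise tolerance of learning to rank under class-conditional label noise. arXiv:2208.02126, 2022.

[2] A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[3] N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. *ICML*, 2019.

[4] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[5] B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[7] A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 2015.

[8] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Cost-sensitive learning with noisy labels. *JMLR*, 2018.

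[9] E. Schultheis and R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.

[10] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[11] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[12] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 2011.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[14] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
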